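# THE PRICE OF STRONG CONVERGENCE FOR PROXIMAL POINT ALGORITHMS WITH PRESCRIBED INERTIAL TERMS AND ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal point algorithms in an infinite-dimensional Hilbert space that evaluate the resolvent at a prescribed affine combination of all earlier iterates. The coefficients may have any sign and size. Suppose that the evaluation points converge strongly to a minimizer for every solvable smooth convex problem and all summable errors. We prove that, on some piecewise quadratic problem in one variable, their distances to the limit are then not summable. So no prescribed inertial terms give such an algorithm the linear rate that the classical method has on these problems. For mean value algorithms, with nonnegative regular weights, constant inertia below $1/3$ and step sizes bounded away from zero, we also give a necessary and sufficient condition on the weights for strong convergence under summable errors. For this class we identify the limit and determine the admissible error tolerances exactly.

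*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C25.

*Key words and phrases.* proximal point algorithm; inertial terms; errors; strong convergence; mean value iteration.

## 1. INTRODUCTION

Let $H$ be an infinite-dimensional real Hilbert space and let $A:H\to2^H$ be maximal monotone, with resolvent $J^A_\gamma=(I+\gamma A)^{-1}$. We consider the inclusion

$$0\in Ax \tag{1.1}$$

and assume that its solution set $Z$ is nonempty. The proximal point algorithm (PPA) $x_n=J^A_{\gamma_n}x_{n-1}+e_n$ converges weakly to a point of $Z$ if $\inf\gamma_n>0$ and the errors $e_n$ are summable [17]. Güler [10] proved that convergence in norm can fail.

The usual remedy, going back to Halpern [11], is to pull each iterate towards an anchor $u$ with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$; see [4, 14, 22, 23]. The usual device for gaining speed is the inertial term of Alvarez and Attouch [1]. Shehu [19] combined the two in

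$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n. \tag{1.2}$$

He proved strong convergence to $P_Zu$ under the safeguard $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, for errors that are summable or $o(\alpha_n)$. Inertia below $1/3$ has also been combined with an anchor without a safeguard; see, for example, [20].

Many variants of (1.2) have been proposed, and two questions lie behind them. Can inertial terms make a strongly convergent algorithm as fast as the PPA is on easy problems? And is an anchor really needed? We study both questions for algorithms whose coefficients are fixed in advance.

**A speed limit (Theorem 4.1).** We allow arbitrary positive step sizes and arbitrary real coefficients, summing to one, on the whole history. Suppose that the points $w_n$ at which the resolvent is evaluated converge strongly to a minimizer for all solvable smooth convex problems and all summable errors. Then there is a convex piecewise quadratic function of one variable for which

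$$\sum_n\big|w_n-\lim_k w_k\big|=\infty,$$

although the PPA converges linearly on every function of the type used. The same holds for other classes of errors. For example, tolerating all errors of order $o(\alpha_n)$ rules out the rate $o(\alpha_n)$. Safeguarded inertial terms, as in (1.2), cannot remove the obstruction, however they are chosen.

**An exact criterion (Theorem 4.5).** We then consider Mann's mean value process [16] with nonnegative regular weights, constant inertia $\beta\in[0,1/3)$ and $\inf\gamma_n>0$. We determine all weight matrices that give strong convergence for every solvable problem (1.1) under summable errors. Each of them has an anchor, possibly a hidden one: the limit is the projection onto $Z$ of an average of the extrapolated iterates, with weights determined by the matrix.

The closest earlier results known to us are of three kinds. Halpern [11] proved that $\sum\alpha_n=\infty$ is necessary for his iteration. Failure of strong convergence has been shown for individual methods [9, 10, 13], recently for Cesàro means of firmly nonexpansive iterates [3] and for FISTA [8]. For general weight matrices, [5, 6] give sufficient conditions for weak convergence. The spiral of Lemma 2.3 is in the spirit of [9, 10, 13]. What is new in our construction is a way to make an algorithm with arbitrary coefficients follow this spiral, using only its behavior in one dimension.

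Apart from safeguarded terms, our results do not cover coefficients that depend on the iterates, as in [12, 21]. The speed limit concerns the whole sequence $\{w_n\}$ and does not exclude faster subsequences.

## 2. PRELIMINARIES

We call a function *smooth* if its gradient is Lipschitz. Let $\mathcal F$ be the set of convex functions on $H$ that have a $1$-Lipschitz gradient and a minimizer. Given step sizes $\gamma_n>0$ and a smooth convex $f$, put $J_n^f=J_{\gamma_n}^{\nabla f}$ and $R_n^f=I-J_n^f$.

**Lemma 2.1.** (i) *The maps $J^A_\gamma$ and $I-J^A_\gamma$ are monotone and nonexpansive, and $Z$ is the fixed point set of $J^A_\gamma$. If $v_i\in Ax_i$, $v_i\to0$ and $x_i\rightharpoonup x$, then $x\in Z$.*

(ii) *If $f,g$ are smooth and convex, then $\|R_n^{f+g}x-R_n^fx\|\le\gamma_n\|\nabla g(J_n^fx)\|$.*

*Proof.* For (i), see [2]. For (ii), the point $p=J_n^fx$ equals $J_n^{f+g}(x+\gamma_n\nabla g(p))$. $\square$

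**Definition 2.2.** An *error space* is a Banach space $\mathcal E$ of real sequences $(s_n)_{n\ge1}$ that contains all finitely supported sequences and has the following properties:

- if $s\in\mathcal E$ and $|t_n|\le|s_n|$ for all $n$, then $t\in\mathcal E$ and $\|t\|_{\mathcal E}\le\|s\|_{\mathcal E}$;
- $\|s\mathbf 1_{n>m}\|_{\mathcal E}\to0$ as $m\to\infty$, for every $s\in\mathcal E$.

For a sequence $e$ of vectors, $e\in\mathcal E$ and $\|e\|_{\mathcal E}$ refer to $(\|e_n\|)$.

Examples are $\ell^1$, weighted $\ell^1$ spaces, and the sequences of order $o(\alpha_n)$ with norm $\sup|s_n|/\alpha_n$. Coordinates are continuous on an error space, so an absolutely convergent series in $\mathcal E$ may be summed coordinatewise. The definition also gives *dominated convergence*: if $|t^i_n|\le s_n$ with $s\in\mathcal E$, and $t^i_n\to0$ for each $n$, then $\|t^i\|_{\mathcal E}\to0$.

A *ramp* is a finite, possibly empty, sum

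$$\varphi(t)=\tfrac12\sum_i\lambda_i(b_i-t)_+^2,\qquad t\in\mathbb R,$$

where $b_i\in\mathbb R$, $\lambda_i>0$ and $\Lambda(\varphi):=\sum_i\lambda_i\le1$. Its derivative is $\Lambda(\varphi)$-Lipschitz, and $R_n^\varphi\le0$. A nonzero ramp has minimizers $[b,\infty)$, where $b=\max b_i$. If $\lambda$ is the weight of a term with $b_i=b$, then

$$0\le b-J_n^\varphi t\le\frac{b-t}{1+\gamma_n\lambda}\qquad(t\le b). \tag{2.1}$$

Thus the exact PPA with $\inf\gamma_n>0$ converges linearly on every ramp.

Fix an orthonormal sequence $\{\zeta_l\}_{l\ge1}$ in $H$.

**Lemma 2.3.** *There are points $p_1,p_2,\dots$ in the unit ball of $H$ whose differences $q_i=p_{i+1}-p_i$ satisfy*

$$0<\|q_i\|\le1,\qquad \langle q_i,p_{i+1}\rangle=0,\qquad\langle q_i,p_j\rangle\ge0\quad(j>i).$$

*Moreover, a subsequence of $\{p_j\}$ consists of orthogonal vectors of norm greater than $1/3$.*

*Proof.* Divide the quarter circle from $\zeta_l$ to $\zeta_{l+1}$ into $2^{l+1}$ equal arcs. List all division points in order as $v_1=\zeta_1,v_2,\dots$. Put $p_1=v_1$ and $p_{j+1}=\langle p_j,v_{j+1}\rangle v_{j+1}$.

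If $v_{i+1}=\cos\theta\,\zeta_l+\sin\theta\,\zeta_{l+1}$ with $0<\theta\le\pi/2$, then $q_i$ is a positive multiple of $-\sin\theta\,\zeta_l+\cos\theta\,\zeta_{l+1}$. This vector is orthogonal to $v_{i+1}$ and has nonnegative inner product with every later $v_j$. Finally,

$$\|p_j\|\ge\prod_{l\ge1}\big(\cos(\pi2^{-l-2})\big)^{2^{l+1}}\ge1-\frac{\pi^2}{16}>\frac13.\qquad\square$$

**Lemma 2.4** (Schur [18]). *If a real triangular matrix $(t_{nk})$ maps every bounded sequence to a convergent sequence, then $\lim_{m\to\infty}\sup_n\sum_{k>m}|t_{nk}|=0$.*

## 3. THE METHODS

**Assumption 3.1.** The numbers $\gamma_n>0$ and $c_{nk}\in\mathbb R$, $0\le k<n$, are fixed independently of the problem, the starting point and the errors. They satisfy $\sum_{k<n}c_{nk}=1$ for all $n\ge1$.

**Algorithm 3.2.**

(S.0) Choose $u\in H$ and set $x_0=u$.

(S.1) For $n\ge1$, form $w_n=\sum_{k<n}c_{nk}x_k$.

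(S.2) Compute $x_n=J^A_{\gamma_n}w_n+e_n$.

Each $w_k$ is an affine combination of earlier iterates, so (S.1) may also use earlier evaluation points. Thus relaxation, anchoring, scheduled restarts and any number of inertial terms are included.

When $A=\nabla f$, we call $\{w_n\}$ the *run of $f$ from $u$ with errors $e$*. Since $x_k=w_k+e_k-R_k^fw_k$, induction gives

$$w_n=u+\sum_{k=1}^{n-1}L_{nk}\,(e_k-R_k^fw_k), \tag{3.1}$$

where the real numbers $L_{nk}$ depend only on $(c_{nk})$. This formula determines the run. Runs commute with translations. They also commute with dilations: for $s>0$, the sequence $sw$ is the run of $s^2f(\cdot/s)$ from $su$ with errors $se$. Both operations preserve ramps and $\Lambda$.

The exact criterion concerns the following special case.

**Assumption 3.3.** We have $\inf\gamma_n>0$ and $0\le\beta<1/3$. The prescribed weights $a_{nk}\ge0$, $0\le k<n$, are *regular*: $\sum_{k<n}a_{nk}=1$ for $n\ge1$, and $\lim_na_{nk}=0$ for each $k$.

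**Algorithm 3.4.**

(S.0) Choose $u\in H$ and set $x_0=u$, $d_0=0$.

(S.1) For $n\ge1$, form
$$y_n=\sum_{k<n}a_{nk}x_k,\qquad \bar d_n=\sum_{k<n}a_{nk}d_k,\qquad w_n=y_n+\beta\bar d_n.$$

(S.2) Compute $x_n=J^A_{\gamma_n}w_n+e_n$ and $d_n=x_n-y_n$.

For $\beta=0$ this is Mann's process. For $a_{n,n-1}=1$ it is the inertial PPA of [1]. By regularity, $x_n\to z$ implies $y_n\to z$, $d_n\to0$ and $w_n\to z$.

Put $a_{nk}=0$ for $k\ge n$, and let $G=(I-a)^{-1}$, with indices starting at $0$. This matrix is lower triangular, $G_{nn}=1$, and

$$G_{nk}=\sum_{j=k}^{n-1}a_{nj}G_{jk}=\sum_{j=k+1}^nG_{nj}a_{jk}\qquad(k<n). \tag{3.2}$$

Hence $0\le G_{nk}\le1$ and $G_{n0}=1$. When the limits exist, define

$$h_k=\lim_{n\to\infty}G_{nk},\qquad\pi_k=h_k-\sum_{j>k}h_ja_{jk}. \tag{3.3}$$

Fatou's lemma and (3.2) give $\pi_k\ge0$.

These quantities come from the potential theory of Markov chains [15]. The number $G_{nk}$ is the probability that the descending chain with transitions $a$, started at $n$, visits $k$. The number $\pi_k$ measures the mass that reaches $k$ in one jump from infinity.

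Finally, put

$$\|s\|_G=\sup_n\sum_{k=1}^nG_{nk}|s_k|,\qquad\mathcal E_G=\Big\{s:\ \lim_{m\to\infty}\|s\mathbf 1_{n>m}\|_G=0\Big\}.$$

Then $\|s\|_\infty\le\|s\|_G\le\|s\|_1$. The space $\mathcal E_G$ is the completion of the finitely supported sequences in this norm. It is an error space, and $\ell^1\subset\mathcal E_G\subset c_0$.

## 4. CONVERGENCE ANALYSIS

### 4.1. The speed limit

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\mathcal E$ be an error space. Suppose that for all $f\in\mathcal F$, $u\in H$ and $e\in\mathcal E$, the run of Algorithm 3.2 converges strongly to a minimizer of $f$. Then for every $\rho>0$ there is a ramp $\varphi$ such that every run of $\varphi$ from $0$ with $\|e\|_{\mathcal E}\le\rho$, including the exact run, satisfies*

$$\big(w_n-\lim_kw_k\big)_{n\ge1}\notin\mathcal E.$$

Call a run *fast* if it converges to a minimizer $p$ and $(w_n-p)\in\mathcal E$. The first lemma says that a fast run can be continued from its limit by a second run, at an arbitrarily small cost in errors. It holds in any Hilbert space.

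**Lemma 4.2.** *Let $w$ be a fast run of a smooth convex $f$ from $u$, with errors $e\in\mathcal E$ and limit $p$. For all $\eta>0$ and $m\ge1$ there is $\delta>0$ with the following property. Let $g$ be smooth and convex with $\|\nabla g(x)\|\le\delta(1+\|x-p\|)$ for all $x$. Let $v$ be a run of $f+g$ from $p$ whose errors satisfy $\|e'\|_{\mathcal E}\le\delta$. Then*

(i) *$\|v_n-p\|\le\eta$ for $n\le m$;*

(ii) *$w'=w+v-p$ is a run of $f+g$ from $u$, with errors $e''$ such that $\|e''-e\|_{\mathcal E}\le\eta$.*

*Proof.* Adding the formulas (3.1) for $w$ and $v$ shows that $w'$ is a run with errors $e''=e+e'+\Delta$, where

$$\Delta_k=R_k^{f+g}w'_k-R_k^{f+g}v_k-R_k^fw_k.$$

Since $R_k^fp=0$, nonexpansiveness gives

$$\|\Delta_k\|\le2\|w_k-p\|.$$

The right side belongs to $\mathcal E$ and does not depend on $g$ or $e'$.

Take any sequence of pairs $(g,e')$ as in the statement, with $\delta\to0$. For fixed $k$ we have $e'_k\to0$, and Lemma 2.1 gives

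$$\|R_k^{f+g}x-R_k^fx\|\le\gamma_k\delta(1+\|x-p\|).$$

Induction in (3.1) now shows that $v_k\to p$ for each $k$. Hence $w'_k\to w_k$ and $\Delta_k\to0$. By dominated convergence, $\|\Delta\|_{\mathcal E}\to0$. This proves both assertions for small $\delta$. $\square$

We shall show that the following two properties together lead to a counterexample.

**(B)** There is $C\ge1$ such that every run of a ramp with errors in $\mathcal E$ satisfies $|w_n-z|\le C(|u-z|+\|e\|_{\mathcal E})$ for all $n$ and all minimizers $z$.

**(F)** Every ramp has, from every starting point, fast runs with arbitrarily small $\|e\|_{\mathcal E}$.

With signed coefficients a run may overshoot or move backwards. The next lemma makes both effects small.

**Lemma 4.3.** *Assume (B) and (F), and let $0<\delta<1$. There is a ramp $\varphi$ with $\Lambda(\varphi)\le\delta$ that vanishes on a neighborhood of $[1,\infty)$ and has a fast run $\sigma$ from $0$ such that*

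$$\sigma_n\to1,\qquad-\delta\le\sigma_n\le1+\delta\quad(n\ge1),\qquad\|e\|_{\mathcal E}\le\delta.$$

*Proof.* Call a pair $(\varphi,\sigma)$ admissible if $\varphi$ is a ramp with $\Lambda(\varphi)<\delta$, and $\sigma$ is a fast run of $\varphi$ from $0$ with limit $\ell\ge0$ such that

$$\|e\|_{\mathcal E}<1,\qquad\sup_n\operatorname{dist}(\sigma_n,[0,\ell])<1.$$

The pair $\varphi=0$, $\sigma=0$ is admissible. We show that $\ell$ can always be increased by at least $\varepsilon=1/(6C)$.

Let $g(t)=\frac\lambda2(\ell+\varepsilon-t)_+^2$, where $0<\lambda\le\varepsilon$ and $\Lambda(\varphi)+\lambda<\delta$. Then $|g'(t)|\le\lambda(1+|t-\ell|)$, and the minimizers of $\varphi+g$ form $[\ell+\varepsilon,\infty)$. By (F), there is a fast run $v$ of $\varphi+g$ from $\ell$ with errors of norm at most $\lambda$. Its limit $\ell'$ is at least $\ell+\varepsilon$. By (B),

$$|v_n-\ell|\le\varepsilon+2C\varepsilon\le\tfrac12.$$

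Put $\sigma'=\sigma+v-\ell$. Choose $m$ such that $|\sigma_n-\ell|\le1/4$ for $n>m$. Then $|\sigma'_n-\ell|\le3/4$ for $n>m$. By Lemma 4.2, $\sigma'$ is a run of $\varphi+g$. For small $\lambda$, its first $m$ terms and its errors are as close as we wish to those of $\sigma$. It is fast because

$$\sigma'_n-\ell'=(\sigma_n-\ell)+(v_n-\ell').$$

Thus $(\varphi+g,\sigma')$ is admissible for small $\lambda$.

After finitely many steps we reach $\ell\ge2/\delta$. Dilating by $1/\ell$ gives a pair with errors of norm less than $\delta/2$. It has all the required properties, except that $\varphi$ may vanish only on $[1,\infty)$.

Keep $\sigma$ and replace $\varphi$ by $\varphi(\cdot+\tau)$, where $\tau>0$. By (3.1), this changes the $k$th error by $R_k^\varphi(\sigma_k+\tau)-R_k^\varphi(\sigma_k)$. The function $R_k^\varphi$ is nondecreasing, nonpositive and nonexpansive, and it vanishes at $1$. So the change lies between $0$ and $\min\{\tau,|\sigma_k-1|\}$. By dominated convergence, its $\mathcal E$-norm is less than $\delta/2$ for small $\tau$. $\square$

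**Lemma 4.4.** *Assume (B) and (F), and let $0<\eta\le1$. There are $f\in\mathcal F$, a run $w$ of $f$ from $p_1$ with $\|e\|_{\mathcal E}\le\eta$, and indices $n_1<n_2<\cdots$ such that $\|w_{n_j}-p_j\|\to0$. Here $p_j$ is as in Lemma 2.3.*

*Proof.* Define $t_i(x)=1+\langle x,q_i\rangle/\|q_i\|^2$. By Lemma 2.3,

$$t_i(p_i+tq_i)=t,\qquad t_i(0)=1,\qquad t_i(p_j)\ge1\quad(j>i). \tag{4.1}$$

We construct functions

$$f_j(x)=\|q_j\|^2\varphi_j(t_j(x)),\qquad F_j=f_1+\dots+f_j,$$

with $\varphi_j$ from Lemma 4.3, and fast runs $w^j$ of $F_j$ from $p_1$, with errors $e^j$ and limit $p_{j+1}$. Start with $F_0=0$, $w^0\equiv p_1$, $e^0=0$ and $n_0=0$.

At stage $j$, choose $n_j>n_{j-1}$ with $\|w^{j-1}_{n_j}-p_j\|\le2^{-j}$. By (4.1), the function $F_{j-1}$ vanishes on a neighborhood of the segment $[p_j,p_{j+1}]$. Hence, for small $\delta\le2^{-j}$, its gradient vanishes on

$$\{p_j+tq_j:\ -\delta\le t\le1+\delta\}.$$

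Take $\varphi_j$ and $\sigma$ from Lemma 4.3 for this $\delta$. The gradient $\nabla f_j(x)=\varphi_j'(t_j(x))q_j$ is $\delta$-Lipschitz and vanishes at $0$. In particular, $\|\nabla f_j(x)\|\le\delta(1+\|x-p_j\|)$.

Each $J_k^{\varphi_j}$ maps $[-\delta,1+\delta]$ into itself. The resolvent equation therefore gives

$$R_k^{F_j}(p_j+tq_j)=R_k^{\varphi_j}(t)\,q_j\qquad(-\delta\le t\le1+\delta). \tag{4.2}$$

It follows that $v_n=p_j+\sigma_nq_j$ is a fast run of $F_j$ from $p_j$. Its limit is $p_{j+1}$, and its errors have norm at most $\delta$. If $\delta$ is small enough, Lemma 4.2 shows that $w^j=w^{j-1}+v-p_j$ is a fast run of $F_j$ with

$$\|e^j-e^{j-1}\|_{\mathcal E}\le2^{-j}\eta,\qquad\|w^j_n-w_n^{j-1}\|\le2^{-j}\quad(n\le n_j). \tag{4.3}$$

This completes the induction.

The sum $f=\sum_jf_j$ is convex, has a $1$-Lipschitz gradient and is minimized at $0$. By Lemma 2.1,

$$\|R_k^fx-R_k^{F_j}x\|\le\gamma_k2^{-j}\|x\|.$$

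By (4.3), the limits $w_n=\lim_jw_n^j$ and $e_n=\lim_je_n^j$ exist, and $\|e\|_{\mathcal E}\le\eta$. Passing to the limit in the finite sum (3.1) shows that $w$ is the run of $f$ with errors $e$. Finally,

$$\|w_{n_j}-p_j\|\le2^{-j}+\sum_{i\ge j}2^{-i}\to0.\qquad\square$$

*Proof of Theorem 4.1.* We first show that (B) holds. Otherwise, after translation and dilation, there are ramps $\varphi_i$ minimized at $0$ and runs $w^i$ such that

$$|u_i|+\|e^i\|_{\mathcal E}=2^{-i},\qquad\sup_n|w_n^i|>2^i.$$

Put

$$f(x)=\sum_i\varphi_i(\langle x,\zeta_i\rangle),\qquad u=\sum_iu_i\zeta_i,\qquad e_n=\sum_ie_n^i\zeta_i.$$

Then $f\in\mathcal F$ and $e\in\mathcal E$. The resolvents act coordinatewise, so the $i$th coordinate of the resulting run is $w^i$. This run is unbounded, contrary to the hypothesis.

If (F) also held, Lemmas 2.3 and 4.4 would give a run with errors in $\mathcal E$ that is not a Cauchy sequence. So (F) fails. There are therefore a ramp, a starting point and $\eta>0$ such that no run with $\|e\|_{\mathcal E}\le\eta$ is fast.

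All these runs converge to minimizers, as one sees by applying the hypothesis to $\varphi(\langle\cdot,\zeta_1\rangle)$. Hence their distances to the limit do not belong to $\mathcal E$. Translate the starting point to $0$ and dilate by $\rho/\eta$. $\square$

### 4.2. The exact criterion

**Theorem 4.5.** *Let Assumption 3.3 hold. For Algorithm 3.4, the following are equivalent.*

(a) *For every maximal monotone $A$ with a zero, every $u$ and all summable errors, $\{x_n\}$ converges strongly to a zero of $A$.*

(b) *The same conclusion holds whenever $A=\nabla f$ with $f\in\mathcal F$ and only finitely many errors are nonzero.*

(c) *All limits $h_k$ in (3.3) exist, and $\pi_k>0$ for at least one $k$.*

*If these conditions hold, then $\sum_k\pi_k=1$, and for all $e\in\mathcal E_G$,*

$$x_n\to P_Z\Big(\sum_{k\ge0}\pi_k\Big(x_k+\frac\beta{1-\beta}d_k\Big)\Big). \tag{4.4}$$

*In this case, a tolerance $\|e_n\|\le\epsilon_n$ guarantees strong convergence for all such $A$ and $u$ if and only if $\epsilon\in\mathcal E_G$.*

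*If the limits $h_k$ exist and all $\pi_k$ vanish, then even the error-free algorithm fails to converge strongly to a minimizer for some $f\in\mathcal F$ and $u\in H$.*

We first absorb the inertial term into an operator. Give $\mathbf H=H\times H$ the equivalent Hilbert norm

$$\|(x,d)\|^2=\|(1-\beta)x+\beta d\|^2+\tfrac12(1-2\beta-\beta^2)\|d\|^2.$$

Define $T_n(x,d)=(p,p-x)$, where $p=J^A_{\gamma_n}(x+\beta d)$. Its fixed point set is $\mathbf Z=Z\times\{0\}$. With $X_n=(x_n,d_n)$, Algorithm 3.4 becomes

$$Y_n=\sum_{k<n}a_{nk}X_k,\qquad X_n=T_nY_n+(e_n,e_n).$$

**Lemma 4.6.** *There is $\kappa=\kappa(\beta)>0$ such that, for all $X,X'\in\mathbf H$,*

$$\|T_nX-T_nX'\|^2+\kappa\|(X-T_nX)-(X'-T_nX')\|^2\le\|X-X'\|^2.$$

*Proof.* Write $X-X'=(x,d)$ and $T_nX-T_nX'=(p,d')$. Then $d'=p-x$, and monotonicity gives $\langle\beta d-d',p\rangle\ge0$. Expanding the norms,

$$\begin{aligned}\|(x,d)\|^2-\|(p,d')\|^2&=2(1-\beta)\langle\beta d-d',p\rangle+\tfrac{(1-\beta)^2}2(\|d\|^2+\|d'\|^2)-2\beta(1-\beta)\langle d,d'\rangle\\&\ge\tfrac{(1-\beta)(1-3\beta)}2(\|d\|^2+\|d'\|^2).\end{aligned}$$

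The difference of the displacements is $(-d',d-d')$, which proves the claim. $\square$

For a sequence $(\xi_k)_{k\ge0}$, and for $k\le m<n$, put

$$(D\xi)_j=\xi_j-\sum_{l<j}a_{jl}\xi_l,\qquad\nu^m_{nk}=\sum_{j=m+1}^nG_{nj}a_{jk}.$$

Interchanging sums and using (3.2) gives

$$\xi_n=\sum_{k\le m}\nu^m_{nk}\xi_k+\sum_{j=m+1}^nG_{nj}(D\xi)_j \tag{4.5}$$

and

$$\nu^m_{nk}=a_{nk}+\sum_{m<l<n}a_{nl}\nu^m_{lk}. \tag{4.6}$$

Taking $\xi\equiv1$ shows that $\sum_{k\le m}\nu^m_{nk}=1$.

Consider two iterations for the same $A$. Applying (4.5) with $m=0$ to $\xi_n=\|X_n-X_n'\|$, and using Lemma 4.6, we obtain

$$\sup_n\big(\|X_n-X'_n\|+\|w_n-w'_n\|\big)\le C_\beta\big(\|u-u'\|+\|e-e'\|_G\big). \tag{4.7}$$

If the limits $h_k$ exist, then (3.2) gives

$$\nu^m_k:=\lim_n\nu^m_{nk}=h_k-\sum_{j=k+1}^mh_ja_{jk},\qquad\nu_k^m\downarrow\pi_k\quad(m\to\infty).$$

**Lemma 4.7.** *Assume condition (c).*

(i) *$\sum_k\pi_k=1$.*

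(ii) *Put $\theta_m=\sum_{k>m}\pi_k$. Let $s_j\ge0$ and $0\le t_j\le1$. If $\sum_{j=m+1}^nG_{nj}s_j\le K$ for all $n>m$, then*

$$\limsup_n\sum_{j=m+1}^nG_{nj}s_jt_j\le K\big(\theta_m+\limsup_jt_j\big).$$

*Proof.* (i) Let $\Pi=\sum_k\pi_k$. The probability vectors $\nu^N$ converge coordinatewise to $\pi$. So $\Pi\le1$, and for every convergent real sequence $\xi$,

$$\sum_{l\le N}\nu_l^N\xi_l\to\sum_l\pi_l\xi_l+(1-\Pi)\lim_l\xi_l.$$

Fix $k\le m$. Take $\xi_l=\mathbf 1_{l=k}$ for $l\le m$ and $\xi_l=\nu^m_{lk}$ for $l>m$. By (4.6), $(D\xi)_j=0$ for $j>m$. Hence (4.5) gives $\xi_n=\sum_{l\le N}\nu^N_{nl}\xi_l$ for $n>N\ge m$. Let $n\to\infty$ and then $N\to\infty$:

$$\nu_k^m=\pi_k+\sum_{l>m}\pi_l\nu^m_{lk}+(1-\Pi)\nu_k^m.$$

Letting $m\to\infty$ yields $(1-\Pi)\pi_k=0$. Since some $\pi_k$ is positive, $\Pi=1$.

(ii) Let $m<N<n$. Applying (4.5) to a column of $G$ gives $G_{nj}=\sum_{l\le N}\nu^N_{nl}G_{lj}$ for $j\le N$. Therefore

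$$\sum_{m<j\le N}G_{nj}s_j\le K\sum_{m<l\le N}\nu^N_{nl}\ \xrightarrow[n\to\infty]{}\ K\Big(1-\sum_{k\le m}\nu_k^N\Big)\le K\theta_m.$$

The terms with $j>N$ contribute at most $K\sup_{j>N}t_j$. Let $N\to\infty$. $\square$

*Proof of Theorem 4.5.*

**Sufficiency.** Assume (c). We prove that $X_n\to P_{\mathbf Z}U$, where $U=\sum_k\pi_kX_k$. By the definition of the norm on $\mathbf H$, this gives (4.4), and hence (a).

By (4.7), the sequence $\{X_n\}$ is bounded, and truncating the errors approximates it uniformly. So we may assume that $e_n=0$ for $n>n_0$. After translating the problem, we may also assume that $P_{\mathbf Z}U=0$. Thus

$$0\in\mathbf Z,\qquad\langle U,Q\rangle\le0\quad(Q\in\mathbf Z).$$

Put $M=\sup_k\|X_k\|$ and $r_j=Y_j-X_j$. For $n>m\ge n_0$, write $\sum'$ for a sum over $m<j\le n$, and set $\omega_j=\sum_{k\le m}a_{jk}$. Then $\sum'G_{nj}\omega_j=1$, and $\omega_j\to0$ for fixed $m$. Write $\operatorname{Lim}$ for $\limsup_{m\to\infty}\limsup_{n\to\infty}$.

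*Step 1: dissipation.* For $Q\in\mathbf Z$ and $j>n_0$, Lemma 4.6 gives

$$\Delta_j(Q):=\|Y_j-Q\|^2-\|X_j-Q\|^2\ge\kappa\|r_j\|^2.$$

Apply (4.5) to $\xi_j=\|X_j-Q\|^2$. By convexity, $\Delta_j(Q)\le-(D\xi)_j$, so

$$\sum\nolimits'G_{nj}\Delta_j(Q)\le(M+\|Q\|)^2. \tag{4.8}$$

Lemma 4.7(ii), with $t_j=\omega_j$, now gives

$$\operatorname{Lim}\sum\nolimits'G_{nj}\omega_j\|r_j\|^2=0. \tag{4.9}$$

*Step 2: if $\langle V,Q\rangle\le0$ for all $Q\in\mathbf Z$, then*

$$\operatorname{Lim}\sum\nolimits'G_{nj}\omega_j\langle V,X_j\rangle_+=0. \tag{4.10}$$

We claim that for each $\varepsilon>0$ there is $K$ such that $\langle V,X_j\rangle\le\varepsilon+K\|r_j\|^2$ for all $j>n_0$. Otherwise there is a sequence of indices along which $r_j\to0$ and $\langle V,X_j\rangle>\varepsilon$. Now

$$r_j=(-d_j,\bar d_j-d_j),\qquad(\beta\bar d_j-d_j)/\gamma_j\in Ax_j.$$

By Lemma 2.1(i), a weak cluster point $Q$ of these $X_j$ lies in $\mathbf Z$. It satisfies $\langle V,Q\rangle\ge\varepsilon$, a contradiction. The claim and (4.9) imply (4.10).

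*Step 3: for every $k$ and every $V\in\mathbf H$,*

$$\operatorname{Lim}\Big|\sum\nolimits'G_{nj}(a_{jk}-\pi_k\omega_j)\langle V,X_j\rangle\Big|=0. \tag{4.11}$$

For $m\ge k$ we have $|a_{jk}-\pi_k\omega_j|\le\omega_j$. So the vectors $V$ satisfying (4.11) form a closed subspace. It contains $\mathbf Z^\perp$, by (4.10) applied to $\pm V$. It remains to treat $V\in\mathbf Z$.

Put $\xi_j=\psi_j=0$ for $j\le m$, and

$$\xi_j=\nu^m_{jk}-\pi_k,\qquad\psi_j=\langle V,X_j\rangle\qquad(j>m).$$

For $j>m$, equation (4.6) and the definition of $r_j$ give

$$(D\xi)_j=a_{jk}-\pi_k\omega_j,\qquad(D\psi)_j=\sum_{l\le m}a_{jl}\langle V,X_l\rangle-\langle V,r_j\rangle.$$

We have

$$|\xi_j|\le1,\qquad\lim_j|\xi_j|=\nu_k^m-\pi_k\le\theta_m,\qquad\sum\nolimits'G_{nj}|(D\xi)_j|\le1.$$

Also $2\langle V,r_j\rangle=\Delta_j(0)-\Delta_j(V)$. By (4.8), there is a constant $K$, independent of $m$ and $n$, such that $|\psi_j|\le K$ and $\sum'G_{nj}|(D\psi)_j|\le K$.

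On sequences that vanish up to index $m$, consider the positive semidefinite form

$$\begin{aligned}B_n(\xi,\psi)&=\sum\nolimits'G_{nj}\sum_{l<j}a_{jl}(\xi_j-\xi_l)(\psi_j-\psi_l)\\&=\sum\nolimits'G_{nj}\big(\xi_j(D\psi)_j+\psi_j(D\xi)_j\big)-\xi_n\psi_n.\end{aligned}$$

The second equality follows by expanding and applying (4.5) to the product $\xi\psi$. It gives $B_n(\psi,\psi)\le2K^2$. Lemma 4.7(ii), with $t_j=|\xi_j|$, gives

$$\limsup_nB_n(\xi,\xi)\le4\theta_m,\qquad\limsup_n\sum\nolimits'G_{nj}|\xi_j(D\psi)_j|\le2K\theta_m.$$

By the Cauchy–Schwarz inequality for $B_n$,

$$\limsup_n\Big|\sum\nolimits'G_{nj}\psi_j(D\xi)_j\Big|\le K\sqrt{8\theta_m}+3K\theta_m.$$

Since $\theta_m\to0$, this proves (4.11).

*Step 4: convergence.* For $j>m$, convexity and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ give

$$\|X_j\|^2\le\|Y_j\|^2\le\sum_{m<k<j}a_{jk}\|X_k\|^2+2\sum_{k\le m}a_{jk}\langle X_k,Y_j\rangle.$$

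Applying (4.5) to $\|X_j\|^2\mathbf 1_{j>m}$, we get

$$\|X_n\|^2\le2\sum\nolimits'G_{nj}\Big\langle\sum_{k\le m}a_{jk}X_k,\ X_j+r_j\Big\rangle.$$

The terms containing $r_j$ contribute at most $2M(\sum'G_{nj}\omega_j\|r_j\|^2)^{1/2}$, which vanishes under $\operatorname{Lim}$ by (4.9). For fixed $l\le m$, write

$$\sum_{k\le m}a_{jk}X_k=\omega_jU+\sum_{k\le l}(a_{jk}-\pi_k\omega_j)X_k+\sum_{l<k\le m}a_{jk}X_k-\omega_j\sum_{k>l}\pi_kX_k.$$

Use (4.10) for the first term and (4.11) for the second. The last two contribute at most

$$2M^2\Big(\sum_{l<k\le m}\nu^m_{nk}+\theta_l\Big),$$

whose limit as $n\to\infty$ is at most $4M^2\theta_l$. Hence $\limsup_n\|X_n\|^2\le4M^2\theta_l$. Letting $l\to\infty$ gives $X_n\to0$.

**Necessity.** Clearly (a) implies (b). For $A=0$, the sequence $W_n=(1-\beta)x_n+\beta d_n$ satisfies $DW=e$. Thus

$$W_n=W_0+\sum_{k=1}^nG_{nk}e_k, \tag{4.12}$$

and $\{W_n\}$ converges whenever $\{x_n\}$ does. Taking a single nonzero error shows that (b) forces every $h_k$ to exist. Lemma 2.4, applied to the matrix $(G_{nk}\epsilon_k)$, shows that a tolerance $\epsilon$ can guarantee convergence only if $\epsilon\in\mathcal E_G$.

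It remains to prove the last assertion of the theorem, which also completes the proof that (b) implies (c). Suppose that the $h_k$ exist and all $\pi_k$ vanish. Suppose also that the exact algorithm converges strongly to a minimizer for every $f\in\mathcal F$ and every $u$. We verify (B) and (F) for $\mathcal E=\mathcal E_G$. Property (B) follows from (4.7).

For fixed $k$, the numbers $\nu^m_{nk}$ decrease in $m$, and $\lim_m\lim_n\nu^m_{nk}=0$. Hence

$$\sup_{n>m}\nu^m_{nk}\to0\qquad(m\to\infty). \tag{4.13}$$

This says that every column of $a$ belongs to $\mathcal E_G$. Put $(as)_n=\sum_{1\le k<n}a_{nk}s_k$. By (3.2), $\|as\|_G\le\|s\|_G$. Therefore $s\mapsto as$ maps $\mathcal E_G$ into itself.

Take an exact iteration for a ramp. It converges to a minimizer $\ell$, and $d_k\to0$. Keep $x_0,\dots,x_m$ and choose later errors $\hat e_n$ so that all later iterates equal $\ell$. Let $\hat w$ be the resulting run. Define

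$$s_n=\mathbf 1_{n>m}\sum_{k\le m}a_{nk}\big(|x_k-\ell|+|d_k|\big).$$

For $n>m$ we have $|\hat d_n|=|\hat y_n-\ell|\le s_n$, and

$$|\hat e_n|\le|\hat w_n-\ell|\le s_n+(as)_n.$$

Since $s\in\mathcal E_G$, this run is fast. Moreover,

$$\|\hat e\|_G\le2\|s\|_G=2\sup_{n>m}\sum_{k\le m}\nu^m_{nk}\big(|x_k-\ell|+|d_k|\big).$$

The right side tends to $0$ as $m\to\infty$, by (4.13) and $\sum_k\nu^m_{nk}=1$. Thus (F) holds.

For any $\eta\in(0,1]$, Lemma 4.4 now gives $f\in\mathcal F$ and a run with $\|e\|_G\le\eta$ and $\|w_{n_j}-p_j\|\to0$. By (4.7), this run stays within $C_\beta\eta$ of the exact run, which converges. Hence

$$\limsup_{i,j\to\infty}\|p_i-p_j\|\le2C_\beta\eta.$$

For small $\eta$, this contradicts Lemma 2.3. $\square$

**Remark 4.8.** (a) Theorem 4.1 covers safeguarded inertial terms. Adding to the argument of the resolvent any vector of norm at most $\epsilon_n$, where $\epsilon\in\mathcal E$, amounts to an error of norm at most $\epsilon_n$. With $\rho\ge\|\epsilon\|_{\mathcal E}$, the slow ramp remains slow even if these vectors are chosen with full knowledge of the problem.

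(b) If $\Gamma=\sup\gamma_n<\infty$, the conclusion of Theorem 4.1 passes to the iterates: $(x_n-z)\notin\mathcal E$, where $z=\lim w_n$. Indeed, for a ramp,
$$|w_n-z|\le(1+\Gamma)(|x_n-z|+|e_n|).$$

## 5. APPLICATIONS

We first identify the mean value algorithms that select the nearest solution.

**Corollary 5.1.** *Under Assumption 3.3, Algorithm 3.4 converges strongly to $P_Zu$ for all solvable problems (1.1), all $u$ and all summable errors if and only if $G_{nk}\to0$ for every $k\ge1$.*

*Proof.* If these limits vanish, then $\pi_0=1$ and (4.4) applies. The converse follows from (4.12). $\square$

For example, let $a_{n+1,0}=\alpha_n$ and $a_{n+1,n}=1-\alpha_n$ for $n\ge1$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then

$$G_{nk}=\prod_{j=k}^{n-1}(1-\alpha_j)\to0\quad(k\ge1),\qquad\sum_{k=1}^nG_{nk}\alpha_k\le2.$$

So $\mathcal E_G$ contains both the summable sequences and those of order $o(\alpha_n)$. Taking $\beta=0$ and treating the safeguarded inertial term as an error recovers [19, Theorem 4.1]. The iterates of (1.2) are then the points $y_n$, $n\ge2$.

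This example also shows that Theorem 4.1 is sharp. If $\beta=0$ and $\alpha_{n+1}/\alpha_n\to1$, then (2.1) shows that the exact run on every ramp converges at the rate $O(\alpha_n)$. The theorem says that no prescribed algorithm that converges strongly under all $o(\alpha_n)$ errors can improve this to $o(\alpha_n)$ on all ramps.

Next consider weights that depend only on the delay, with all iterates before time $1$ equal to $u$.

**Corollary 5.2.** *Let $\mu_j\ge0$ and $\sum_{j\ge1}\mu_j=1$. Put $a_{nk}=\mu_{n-k}$ for $1\le k<n$ and $a_{n0}=\sum_{j\ge n}\mu_j$. Let $\inf\gamma_n>0$ and $0\le\beta<1/3$. Then condition (a) of Theorem 4.5 holds if and only if*

$$\sum_jj\mu_j=\infty.$$

*In that case the limit is $P_Zu$.*

*Proof.* For $k\ge1$ we have $G_{nk}=g_{n-k}$, where $g_0=1$ and $g_n=\sum_{j=1}^n\mu_jg_{n-j}$. If the mean delay is infinite, the renewal theorem [7] gives $g_n\to0$, and Corollary 5.1 applies. If it is finite, every column of $a$ is summable. Since $\nu^m_{nk}\le\sum_{j>m}a_{jk}$, condition (c) fails. $\square$

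The last argument applies whenever the columns of $a$ are summable. In particular, Halpern's iteration loses its guarantee of strong convergence if its anchor is reset to the current iterate at infinitely many prescribed times. Nonsummable columns are not enough, however. For the Cesàro weights $a_{nk}=1/n$ we have $h_k=1/(k+1)$ and $\pi_k=0$ for every $k$.

Theorem 4.1 also excludes bounded inertial schemes with finite memory, whatever the signs of their coefficients.

**Corollary 5.3.** *Let Assumption 3.1 hold. Suppose that $\sup|c_{nk}|<\infty$ and that, for some $N$, we have $c_{nk}=0$ whenever $k<n-N$. Then some run of some $f\in\mathcal F$ with summable errors fails to converge strongly to a minimizer.*

*Proof.* Otherwise, take the ramp of Theorem 4.1 for $\mathcal E=\ell^1$ and $\rho=1$. Its exact iterates converge to a minimizer $z$. Choose errors after time $m$ that make all later iterates equal to $z$. Then $w_n=z$ for $n>m+N$, and

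$$\|e\|_1\le N\sup|c_{nk}|\sum_{m-N<k\le m}|x_k-z|\to0\qquad(m\to\infty).$$

For large $m$ this is a fast run with $\|e\|_1\le1$, a contradiction. $\square$

Finally, the speed limit holds for explicit methods of convex minimization.

**Corollary 5.4.** *Let $L_{nk}$ be arbitrary prescribed real numbers. Theorem 4.1 remains true when runs are defined by*

$$w_n=u-\sum_{k=1}^{n-1}L_{nk}\big(\nabla f(w_k)-e_k\big).$$

*Proof.* Section 4.1 uses the algorithm only through (3.1), and it applies Lemma 4.2 only when $f$ and $f+g$ have $1$-Lipschitz gradients. Replace $R_k^f$ by $\nabla f$. This map is nonexpansive and vanishes at minimizers. It commutes with translations and dilations, and it acts coordinatewise on separable sums. For a ramp it is nondecreasing and nonpositive. Identity (4.2) and the estimates derived from Lemma 2.1(ii) hold directly, with $\gamma_k=1$. These are all the properties used. $\square$
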